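# Finite Length and Local Minimality for the Stochastic Three Points Algorithm on Subanalytic Functions with a Bounded Sublevel Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic three points (STP) algorithm minimizes a function by comparing its values at three points of a random line. Its known almost sure guarantees concern gradient norms and values of smooth functions. We prove that the iterates themselves converge, without smoothness, convexity or even continuity. The objective is assumed subanalytic (for example semialgebraic or real analytic, possibly with constraints) and bounded below, with a bounded initial sublevel set. The directions are Gaussian or, more generally, have an exponentially decaying density that is bounded below near the origin. Ties leave the iterate in place.

For nonincreasing step sizes $\alpha_t$, the expected length of the trajectory is $O(1+\sum_t\alpha_t/t)$. In dimension at least two, $\sum_t\alpha_t/t<\infty$ is necessary and sufficient for almost surely finite length on this class. If the objective is also locally Lipschitz and $\alpha_t=\alpha t^{-\beta}$ with $0<\beta<1$, the iterates converge almost surely to a Clarke critical point at a polynomial rate. For one explicit schedule, independent of the problem, they converge almost surely to a true local minimizer of every continuous objective in the class, however degenerate its saddle points. The proofs combine a Łojasiewicz inequality for volumes with an entropy inequality for accepted steps.

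## 1 Introduction

We consider the problem
$$\min_{\theta\in\mathbb R^d} f(\theta)$$
when values of $f$ can be compared but derivatives are unavailable. Often the derivatives do not exist: the objective has kinks or jumps, or equals $+\infty$ where a constraint is violated. Direct search methods remain applicable in this situation (Dzahini et al., 2024). One of the simplest is the STP algorithm of Bergou et al. (2020).

> **Algorithm 1 (STP).** Given $\theta^1\in\mathbb R^d$, step sizes $\alpha_t>0$ and a distribution $\mathcal D$, repeat for $t=1,2,\dots$:
> 1. Draw $s_t\sim\mathcal D$, independently of the past.
> 2. Let $\theta^{t+1}$ be the first point of the list $(\theta^t,\ \theta^t+\alpha_ts_t,\ \theta^t-\alpha_ts_t)$ at which $f$ is smallest.

El Bakkali El Kadi & Saadi (2025) began the study of individual STP trajectories. For smooth $f$ bounded below, they showed that $\nabla f(\theta^T)\to0$ almost surely when $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. For nonconvex functions, this leaves two basic questions about a run. Does it converge? If so, is its limit a local minimizer?

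Similar gaps exist for other direct search methods. The classical nonsmooth theory describes limits of certain subsequences (Audet & Dennis, 2006; Vicente & Custódio, 2012). Audet et al. (2025) obtain local minimality of such limits by adding a step that searches a ball of fixed radius densely. Almost sure stationarity along a subsequence is known for probabilistic direct search (Gratton et al., 2015) and for the (1+1) evolution strategy (Glasmachers, 2020; arXiv:2612.24510).

The usual route to convergence of a whole sequence is the Łojasiewicz inequality (Absil et al., 2005; Attouch et al., 2013). Wang & Feng (2022) follow it for a gradient estimation method on smooth functions. The argument needs the length of a step to be controlled by the decrease it produces. STP offers no such control, since it accepts a step of length $\alpha_t\|s_t\|$ for an arbitrarily small gain. Predetermined steps are difficult on nonsmooth functions even when subgradients are available. For Lipschitz tame functions, Davis et al. (2020) prove that limit points of the subgradient method are critical, and Lai & Song (2025) prove convergence of bounded subgradient sequences for steps of order $1/t$.

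**Our Contribution & Related Work.** We address both questions for subanalytic functions that are bounded below and have a bounded initial sublevel set. The directions must have a density as in Assumption 3 below, which covers the Gaussian distribution and the uniform distribution on a ball.

Theorem 1 shows that the trajectory has finite expected length whenever the steps are nonincreasing and $\sum\alpha_t/t<\infty$. This includes every nonincreasing square-summable schedule, every schedule $t^{-\beta}$ with $\beta>0$, and even $1/\log^2(t+1)$. Theorem 2 shows that the condition is sharp for $d\ge2$. To our knowledge, convergence of the whole sequence was not known for STP even on coercive polynomials. Theorem 3 treats success-based steps with Gaussian directions.

For locally Lipschitz functions, Theorem 4 identifies the limit as a Clarke critical point and gives an almost sure rate for the last iterate. Theorem 5 shows that suitable stagewise schedules give both finite length and, for continuous objectives, a limit that is a local minimizer. By Theorem 6, no polynomially decaying schedule can guarantee the latter once constraints are allowed and $d\ge2$.

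Our geometric tool, Lemma 1, refines a known form of the Łojasiewicz inequality, according to which sublevel sets shrink at an integrable speed (Bolte et al., 2010; Daniilidis & Drusvyatskiy, 2017). A random method also needs the nearby lower points to have enough volume, and the lemma supplies this. Its proof combines two classical uses of resolution of singularities: proving the gradient inequality (see Feehan, 2019) and computing volumes of sublevel sets (see Watanabe, 2009). Our probabilistic tool, Lemma 2, localizes the logarithmic volume argument of pure adaptive search (Zabinsky & Smith, 1992).

The constants depend on $f$ and are not explicit. We make no claim of polynomial dependence on $d$.

**Table 1.** Almost sure guarantees under Assumptions 1–3.

| Further assumption | Step sizes | Conclusion | Ref. |
|---|---|---|---|
| None | nonincreasing, $\sum\alpha_t/t<\infty$ | finite length | Thm 1 |
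| Gaussian directions | success-based | finite length | Thm 3 |
| $f$ locally Lipschitz | $\alpha t^{-\beta}$, $0<\beta<1$ | Clarke critical limit, polynomial rate | Thm 4 |
| Assumption 4 | $2^{-k^2}$ for $2^{k^3}$ iterations, $k\ge1$ | finite length, limit is a local minimizer | Thm 5 |

## 2 Problem setup and assumptions

Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with $f(\theta^1)<\infty$. A subset of $\mathbb R^n$ is *subanalytic* if, near each point of $\mathbb R^n$, it is the projection of a bounded semianalytic set (Bierstone & Milman, 1988).

**Assumption 1.** $f$ is bounded below, and $\{(x,f(x)):f(x)<\infty\}$ is subanalytic.

The graph condition holds for real analytic functions and for all semialgebraic functions, including discontinuous ones. It also holds for finite-sample training objectives of networks with ReLU, sigmoid or sign activations and squared, logistic or 0–1 loss.

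**Assumption 2.** The set $\Omega=\{x:f(x)\le f(\theta^1)\}$ is bounded.

**Assumption 3.** $\mathcal D$ has a density $q$, and there are $q_0,q_1,r_0,\lambda>0$ such that
$$q(s)\le q_1e^{-2\lambda\|s\|}\ \text{ for all } s,\qquad q(s)\ge q_0\ \text{ for }\|s\|\le r_0 .$$

The next assumption is used only in Section 5. Every continuous real-valued function satisfies it.

**Assumption 4.** The set $\{f<\infty\}$ is the closure of its interior, and the restriction of $f$ to it is continuous.

We write $B(x,r)$ for the closed Euclidean ball, $A^r=\{x:\operatorname{dist}(x,A)\le r\}$, and
$$K(z)=\{x\in\Omega:f(x)\le z\},\qquad \mathcal I=[\inf f,\ f(\theta^1)+1].$$
Let $f_t=f(\theta^t)$, $f^\infty=\lim_t f_t$, $\ell_t=\|\theta^{t+1}-\theta^t\|$ and $\mathcal F_t=\sigma(s_1,\dots,s_{t-1})$. Iteration $t$ is a *move* if $\theta^{t+1}\ne\theta^t$. Every move strictly decreases $f$.

Step sizes are deterministic except in Section 3.2. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $f$, $\theta^1$ and $\mathcal D$.

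**Remark 1.** Without Assumption 2, the almost sure conclusions of Theorems 1, 3, 4 and 5 hold on the event that the iterates are bounded. Indeed, setting $f=+\infty$ outside $B(0,R+1)$ does not change a run that stays in $B(0,R)$, and we can let $R$ range over the integers. The exponent in Theorem 4 then depends on $R$.

## 3 Convergence analysis for the class of subanalytic functions

### 3.1 Convergence analysis for predetermined step sizes

The first lemma says that slightly lowering the level loses at most a constant factor of volume in any region, provided the region is slightly enlarged. The constant does not depend on how thin the sublevel set is there.

**Lemma 1.** Let Assumptions 1 and 2 hold. There are a finite set $\mathcal Z\subset\mathcal I$ containing $\inf f$ and constants $\kappa\in(0,1]$, $C_0\ge1$ such that $\rho(z):=\operatorname{dist}(z,\mathcal Z)$ is at most $1$ on $\mathcal I$, and the following hold.

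(a) For every Borel set $A$, every $z\in\mathcal I\setminus\mathcal Z$ and every $0<h\le\rho(z)/8$,
$$\operatorname{vol}\big(A\cap K(z)\big)\le C_0\operatorname{vol}\big(A^r\cap K(z-h)\big),\qquad r=C_0\,h\,\rho(z)^{\kappa-1}.$$

(b) For every $\eta>0$, $\operatorname{vol}\{x\in\Omega:0<\rho(f(x))<\eta\}\le C_0\eta^\kappa$.

The second lemma needs no structure on $f$. Fix $a,\zeta>0$ and partition $\mathbb R^d$ into a grid of cubes of diameter $r_0a/4$. Let $Q(x)$ be the cube containing $x$, and set
$$v(x)=\frac{\operatorname{vol}\big(Q(x)\cap\{f\le f(x)\}\big)}{\operatorname{vol}Q(x)},\qquad W(x)=\log\big(v(x)+\zeta\big).$$
We measure the number and the length of moves together through
$$\xi_t=\mathbf 1_{\{\theta^{t+1}\ne\theta^t\}}\,(1+\lambda\ell_t/a).$$

**Lemma 2.** Let $f$ be Borel, let Assumption 3 hold, and let $\alpha_t\in[a/2,a]$. Then
$$\mathbb E[\xi_t\mid\mathcal F_t]\le\mathbb E\big[W(\theta^{t+1})-W(\theta^t)\mid\mathcal F_t\big]+C\big(v(\theta^t)+\zeta\big).$$

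The first term on the right telescopes. By Lemma 1, away from the levels in $\mathcal Z$, $v(\theta^t)$ is at most a constant times the probability of a substantial decrease. This leads to the main estimate. For $\omega\in\mathcal Z$, put
$$\varphi_\omega(z)=\int_\omega^{\max(z,\omega)}\rho(u)^{\kappa-1}\,du .$$

**Lemma 3.** Let Assumptions 1–3 hold. Suppose that $\alpha_t\in[a/2,a]$ on a block $I=\{t_0,\dots,t_0+n-1\}$, and let $\Lambda(a,n)=\log(2+n+1/a)$. For every $\omega\in\mathcal Z$,
$$\mathbb E\Big[\sum_{t\in I}\xi_t\mathbf 1_{\{f_t\ge\omega\}}\,\Big|\,\mathcal F_{t_0}\Big]\le\frac Ca\,\mathbb E\big[\varphi_\omega(f_{t_0})-\varphi_\omega(f_{t_0+n})\mid\mathcal F_{t_0}\big]+C\Lambda(a,n).$$
In particular, the expected number of moves in the block is at most $C(1/a+\log(1+n))$.

Summing over blocks gives our main result.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\{\alpha_t\}$ be nonincreasing with $\sum_t\alpha_t/t<\infty$. Then
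$$\mathbb E\sum_{t=1}^\infty\|\theta^{t+1}-\theta^t\|\le C\Big(1+\sum_{t=1}^\infty\frac{\alpha_t}{t}\Big),$$
where $C$ does not depend on the step sizes. In particular, $\theta^t$ converges almost surely to a point $\theta^\infty$.

**Theorem 2.** Let $d\ge2$, let Assumption 3 hold, and let $\{\alpha_t\}$ be nonincreasing with $\sum_t\alpha_t/t=\infty$. Let $f(x)=x_1^2$ on $[-1,1]^d$ and $f=+\infty$ elsewhere, and let $\theta^1=(1,0,\dots,0)$. Then the trajectory has infinite length almost surely.

**Remark 2.** Theorem 2 concerns length, and mere convergence may hold under a weaker condition. Assumption 3 excludes directions that are uniform on the sphere. For such directions Theorem 1 fails already when $d=1$, as shown at the end of the Appendix.

### 3.2 Convergence analysis for success-based step sizes

Fix $0<\gamma_-<1\le\gamma_+$. Let $\alpha_{t+1}=\gamma_+\alpha_t$ after a move, and $\alpha_{t+1}=\gamma_-\alpha_t$ otherwise.

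**Theorem 3.** Let Assumptions 1–3 hold, and suppose that $q$ is bounded away from zero on every ball. Under this rule, $\mathbb E\sum_t\alpha_t<\infty$. Hence the trajectory has finite expected length and converges almost surely.

**Remark 3.** The proofs of the theorems are unchanged if the trial point $\theta^t-\alpha_ts_t$ is omitted. Theorem 3 therefore covers the (1+1) evolution strategy with the one-fifth success rule and strict acceptance. It asserts no optimality of the limit, since such rules can converge prematurely at a kink (Glasmachers, 2020).

## 4 Convergence analysis for the class of locally Lipschitz subanalytic functions

Let $\partial f$ denote the Clarke subdifferential.

**Theorem 4.** Let the assumptions of Theorem 1 hold, and let $f$ be real-valued and locally Lipschitz.

(i) If $\sum_t\alpha_t=\infty$, then $0\in\partial f(\theta^\infty)$ almost surely.

(ii) If $\alpha_t=\alpha t^{-\beta}$ with $\alpha>0$ and $0<\beta<1$, then
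$$\|\theta^T-\theta^\infty\|=O(T^{-\gamma})\quad\text{almost surely, for every }\ \gamma<\min\Big\{\beta,\ \frac{\kappa(1-\beta)}{d+2}\Big\}.$$

**Remark 4.** If $\nabla f$ is also Lipschitz, these steps give $\|\nabla f(\theta^T)\|=O(T^{-\gamma})$ almost surely. Under our assumptions, this adds a rate to the last-iterate theorem of El Bakkali El Kadi & Saadi (2025).

## 5 Almost sure convergence to a local minimizer

We now run the algorithm in stages. Stage $k$ consists of $n_k$ iterations with step size $a_k$, where
$$a_k\downarrow0,\qquad n_ka_k^p\to\infty\ \text{ for every }p>0,\qquad a_{k+1}\log n_{k+1}=o(a_k).\tag{1}$$
The choice $a_k=2^{-k^2}$, $n_k=2^{k^3}$ satisfies (1) and uses no information about the problem.

**Theorem 5.** Let Assumptions 1–3 and (1) hold. Almost surely, the trajectory has finite length, and $f\ge f^\infty$ Lebesgue-almost everywhere in a neighborhood of its limit $\theta^\infty$. If Assumption 4 also holds, then $\theta^\infty$ is almost surely a local minimizer of $f$.

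No strict saddle property is required, and minimizers need not be isolated. For constrained problems, the steps must decay very slowly.

**Theorem 6.** Let $d\ge2$, let Assumption 3 hold, and suppose that $\sum_t\alpha_t^p<\infty$ for some $p>0$. There are $f$ and $\theta^1$ satisfying Assumptions 1, 2 and 4 such that, with probability at least $1/2$, no limit point of the iterates is a local minimizer.

**Remark 5.** We do not know whether Theorem 5 extends to smooth schedules such as $\alpha_t=1/\log^2(t+1)$.

## A Appendix

### A.1 Volumes of sublevel sets

A *unit* is a nowhere vanishing analytic function. For a multi-index $m$ we write $u^m=\prod_iu_i^{m_i}$. We use three classical facts.

**(F1) Uniformization** (Bierstone & Milman, 1988, Theorem 0.1). A compact subanalytic set of dimension $d$ is the image of a compact $d$-dimensional analytic manifold under an analytic map.

**(F2) Resolution** (Hironaka, 1964; see Watanabe, 2009, Theorem 2.3). Let $G$ be analytic and not identically zero near $0\in\mathbb R^d$. There is a proper analytic map $g$ from a $d$-dimensional analytic manifold onto a neighborhood of $0$ with the following property. In suitable local coordinates centered at any point of the manifold, both $G\circ g$ and $\det Dg$ are monomials times units.

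**(F3) Finiteness** (van den Dries & Miller, 1996). If $X$ is nonempty, bounded and subanalytic, then $\overline X$ and $\overline X\setminus X$ are subanalytic and $\dim(\overline X\setminus X)<\dim X$. For a map analytic near a compact cube, the number of connected components of its fibers in the cube is bounded.

If $\operatorname{vol}\Omega=0$, the lemmas of this subsection are trivial. Otherwise the graph $\Gamma$ of $f|_\Omega$ is bounded, subanalytic and $d$-dimensional. By (F1), $\overline\Gamma$ is the image of an analytic map $(\pi,F):M\to\mathbb R^d\times\mathbb R$, with $M$ compact.

Discard the components of $M$ on which $\pi$ nowhere has rank $d$. By Sard's theorem their images under $\pi$ are null sets. Let $\Gamma^*$ be the image under $(\pi,F)$ of the remaining components. Call $x\in\Omega$ *regular* if $(x,f(x))\in\Gamma^*$. Then almost every point of $\Omega$ is regular. Conversely, the projection $E$ of $\overline\Gamma\setminus\Gamma$ to $\mathbb R^d$ is null by (F3), and
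$$(x,z)\in\Gamma^*,\ x\notin E\quad\Longrightarrow\quad x\in\Omega,\ f(x)=z.\tag{2}$$

**Lemma 4.** For each $\omega\in\mathbb R$ there is a finite family of maps $(\pi_j,F_j):[-2,2]^d\to\Gamma^*$, called charts, which are analytic near this cube and have the following properties.

1. The images of $[-1,1]^d$ cover $\Gamma^*$.
2. $\det D\pi_j$ is a monomial times a unit.
3. Either $F_j\equiv\omega$, or $F_j-\omega=e(u)u^m$ for a unit $e$ with $|u_i\partial_ie/e|\le1/2$ for all $i$.
4. For measurable $U\subset[-2,2]^d$,
$$\operatorname{vol}\pi_j(U)\le\int_U|\det D\pi_j|\le C\operatorname{vol}\pi_j(U),\tag{3}$$
where $C$ may depend on $\omega$.

*Proof.* In local coordinates at each point of the remaining components, apply (F2) to $G=(F-\omega)\det D\pi$. Where $F\equiv\omega$, use $G=\det D\pi$ instead. By unique factorization of analytic germs, each factor of $G\circ g$ is a monomial times a unit. So is $\det D(\pi\circ g)$, by the chain rule.

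The function $u_i\partial_ie/e$ vanishes at the center of the coordinates, and the operator $u_i\partial_i$ is invariant under rescaling. Shrinking and rescaling the coordinates therefore gives properties 2 and 3 on $[-2,2]^d$. Properness of $g$ and compactness of $M$ give a finite family with property 1.

A point where $\det D\pi_j\ne0$ is isolated in its fiber. By (F3), each fiber contains a bounded number of such points. The area formula now gives (3). ∎

**Proof of Lemma 1.** Fix $\omega\in\mathcal I$ and its charts. For now, constants may depend on $\omega$. Choose $\varepsilon_\omega\in(0,1]$ such that $|F_j-\omega|\ge2\varepsilon_\omega$ on every chart with $m=0$. Choose $\kappa\in(0,1]$ with $\kappa\sum_im_i\le1$ for all charts.

If $0<w<\varepsilon_\omega$ and $0<|F_j(u)-\omega|\le2w$, then $m\neq0$ and $|u^m|\le Cw$. Hence
$$|u_i|\le Cw^\kappa\quad\text{for some } i\text{ with } m_i\ge1.\tag{4}$$
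By (3), it follows that $\operatorname{vol}\{x\in\Omega:0<|f(x)-\omega|<w\}\le Cw^\kappa$. Since $\Omega$ is bounded, this bound extends to all $w>0$.

Now suppose $0<w=|z-\omega|<\varepsilon_\omega$ and $0<h\le w/8$. For each chart $j$ and each $i$ with $m_i\ge1$, let
$$U_{j,i}=\{u\in[-1,1]^d:\ \pi_j(u)\in A,\ \ z-h<F_j(u)\le z,\ \ |u_i|\le Cw^\kappa\}.$$
By (4), the sets $\pi_j(U_{j,i})$ cover the regular points of $A\cap(K(z)\setminus K(z-h))$.

Put $\sigma=\operatorname{sign}(z-\omega)$ and $\tau=4h/w\le1/2$. Let $S_i$ be the linear map that multiplies $u_i$ by $e^{-\sigma\tau}$ and fixes the other coordinates. It sends $[-1,1]^d$ into $[-2,2]^d$. For $u\in U_{j,i}$ it has three properties.

*It lowers the value.* We have $u_i\partial_i\log|F_j-\omega|\ge m_i-1/2\ge1/2$, and $S_i$ preserves the sign of $F_j-\omega$. If $\sigma=1$, then $F_j(S_iu)-\omega\le we^{-\tau/2}\le w-h$. If $\sigma=-1$, then $\omega-F_j(S_iu)\ge we^{\tau/2}\ge w+h$. In both cases $F_j(S_iu)\le z-h$.

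*It moves the point little.* We have $\|\pi_j(S_iu)-\pi_j(u)\|\le C\tau|u_i|\le Chw^{\kappa-1}=:r$.

*It distorts volume boundedly.* By property 2, $|\det D\pi_j(S_iu)|\det S_i\ge c\,|\det D\pi_j(u)|$.

Combining these with (2) and (3),
$$\operatorname{vol}\pi_j(U_{j,i})\le C\int_{S_iU_{j,i}}|\det D\pi_j|\le C\operatorname{vol}\big(A^r\cap K(z-h)\big).$$
Sum over $j$ and $i$, and add $\operatorname{vol}(A\cap K(z-h))$. This proves the inequality in (a) with $w$ in place of $\rho(z)$.

Finally, cover $\mathcal I$ by finitely many intervals $(\omega-\varepsilon_\omega,\omega+\varepsilon_\omega)$, including the one centered at $\inf f$. Let $\mathcal Z$ be the set of their centers, and take the smallest of their exponents $\kappa$. Every $z\in\mathcal I\setminus\mathcal Z$ lies in one of these intervals, and there $\rho(z)\le w\le1$. Thus $h\le\rho(z)/8$ implies $h\le w/8$, and $w^{\kappa-1}\le\rho(z)^{\kappa-1}$. This gives (a). Summing the bound after (4) over $\mathcal Z$ gives (b). ∎

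Theorems 4 and 5 also need lower bounds on volumes.

**Lemma 5.** Let Assumptions 1 and 2 hold.

(a) There are $c_1\in(0,1]$ and $N\ge1$ such that, for every regular $x$ and $r\in(0,1]$, with $\rho=\rho(f(x))$,
$$\operatorname{vol}\big(B(x,r)\cap K(f(x)-c_1r\rho)\big)\ge c_1(r\rho)^N.$$

(b) Let $x\in\mathbb R^d$ and $\omega\le f(\theta^1)$. If $\operatorname{vol}(B(x,r)\cap\{f<\omega\})$ is positive for all $r>0$, then it is at least $r^{N'}$ for all small $r$, for some $N'=N'(x,\omega)$.

*Proof.* Integrating a monomial and using (3) shows that every axis-parallel cube $P\subset[-2,2]^d$ of side $b\le1$ satisfies
$$\operatorname{vol}\pi_j(P)\ge cb^N,\tag{5}$$
where $c$ and $N$ depend on the family of charts.

(a) Assume $\rho>0$, and fix one family of charts. Write $(x,f(x))=(\pi_j,F_j)(u)$ with $u\in[-1,1]^d$. Let $h=r\rho/(32C_0)$ and $z=f(x)+h$. Applying (2) and (5) to a cube of side $h/C$ around $u$ gives $\operatorname{vol}(B(x,h)\cap K(z))\ge ch^N$.

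Since $\rho(z)\ge\rho/2\ge16h$, Lemma 1(a) applies at level $z$ with decrement $2h$. Its radius is at most $4C_0h/\rho=r/8$. Hence $\operatorname{vol}(B(x,r)\cap K(f(x)-h))\ge ch^N$, which proves (a).

(b) Use the charts for $\omega$. There are regular points $x_n\to x$ with $f(x_n)<\omega$. After passing to a subsequence, $(x_n,f(x_n))=(\pi_j,F_j)(u_n)$ for a single $j$, with $u_n\to u\in[-1,1]^d$.

The sign of $F_j-\omega$ is constant on each open orthant of the cube. Each $u_n$ lies in the closure of an orthant where this sign is negative, and therefore so does $u$. Since $\pi_j(u)=x$, the claim follows from (2) and (5), applied to an open cube of side $r/C$ in that orthant with a vertex at $u$. ∎

### A.2 The length of the trajectory

Consider one iteration from $x\in\Omega$ to $y$ with step size $\alpha$. A move leads to one of the points $x\pm\alpha s$. So, for Borel $A$,
$$\mathbb P(y\in A,\ y\ne x)\le2q_1\alpha^{-d}\int_Ae^{-2\lambda\|u-x\|/\alpha}\,du.\tag{6}$$
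Since $f(y)\le f(x+\alpha s)$, we also have
$$\mathbb P(f(y)\le z)\ge q_0\alpha^{-d}\operatorname{vol}\big(B(x,r_0\alpha)\cap\{f\le z\}\big).\tag{7}$$
The same bound holds with $f<z$ in place of $f\le z$ on both sides.

**Proof of Lemma 2.** Let $Y$ be uniform on a grid cube $Q$. Then $v(Y)$ is the distribution function of $f(Y)$ evaluated at $f(Y)$, so $\mathbb P(v(Y)\le u)\le u$. Consequently, for every $b>0$,
$$\frac1{\operatorname{vol}Q}\int_Q\log_+\frac b{v(y)}\,dy\le\int_0^1\log_+\frac bu\,du\le b.\tag{8}$$

Write $x=\theta^t$, $y=\theta^{t+1}$ and $d_Q=\operatorname{dist}(x,Q)/a$. The quantity $\xi_t-W(y)+W(x)$ vanishes when $y=x$. After a move into $Q$, it is at most $\log_+(b_Q/v(y))$, where $b_Q=Ce^{\lambda d_Q}(v(x)+\zeta)$. By (6), moves into $Q$ have density at most $Ce^{-2\lambda d_Q}/\operatorname{vol}Q$. Hence (8) gives
$$\mathbb E[\xi_t-W(y)+W(x)\mid\mathcal F_t]\le C(v(x)+\zeta)\sum_Qe^{-\lambda d_Q}.$$
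The last sum is bounded independently of $x$ and $a$. ∎

**Proof of Lemma 3.** Write $\Lambda=\Lambda(a,n)$, and take $\zeta=1/n$ and $\eta=(a^d/n)^{1/\kappa}$. Any two values of $W$ differ by at most $\log(1+n)\le\Lambda$. Put $\Delta W_t=W(\theta^{t+1})-W(\theta^t)$ and
$$\Phi(z)=\frac{\varphi_\omega(z)}a+\int_\omega^{\max(z,\omega)}\frac{du}{\rho(u)+\eta}.$$
On $\mathcal I$, the second term is at most $2|\mathcal Z|\log(1+1/\eta)\le C\Lambda$. We split the iterations $t\in I$ with $f_t\ge\omega$ into two cases.

*Case 1: $\rho:=\rho(f_t)\ge\eta$.* Let
$$\delta=\min\Big\{\frac18,\frac{r_0}{4C_0}\Big\},\qquad h=\delta\min\{\rho,\ a\rho^{1-\kappa}\}.$$
Apply Lemma 1(a) with $A=Q(\theta^t)$ and $z=f_t$. Its radius $r$ is at most $r_0a/4$, so $A^r\subset B(\theta^t,r_0\alpha_t)$. By (7),
$$\mathbb P(f_{t+1}\le f_t-h\mid\mathcal F_t)\ge c\,v(\theta^t).$$
We have $f_t-h>\omega$, and $\rho(u)\le2\rho$ on $[f_t-h,f_t]$. Therefore
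$$\Phi(f_t)-\Phi(f_t-h)\ge h\Big(\frac{\rho^{\kappa-1}}{2a}+\frac1{3\rho}\Big)\ge\frac\delta3 .$$
Since $\Phi(f_t)$ never increases, Lemma 2 yields
$$\mathbb E[\xi_t\mid\mathcal F_t]\le\mathbb E\big[\Delta W_t+C(\Phi(f_t)-\Phi(f_{t+1}))\mid\mathcal F_t\big]+C/n.\tag{9}$$

*Case 2: $\rho(f_t)<\eta$.* Here we use the pointwise bound
$$\xi_t\le\Delta W_t+2\Lambda\,\mathbf 1_{\{\theta^{t+1}\ne\theta^t\}}+(\xi_t-\Lambda)_+ .\tag{10}$$
The last term is at most $e^{1+\lambda\|s_t\|-\Lambda}$, whose expectation is at most $C/n$.

We claim that the expected number of moves in Case 2 is at most $C$. Except possibly for the first move of the block, each such move starts where an earlier move of the block ended, at a point with $\rho(f)<\eta$. At most $|\mathcal Z|$ moves end with $\rho(f)=0$, because moves strictly decrease $f$. By (6) and Lemma 1(b), each iteration moves into $\{0<\rho(f)<\eta\}$ with probability at most $Ca^{-d}\eta^\kappa=C/n$. This proves the claim.

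The iterations with $f_t\ge\omega$ form an initial segment of $I$. Their increments $\Delta W_t$ therefore sum to at most $\Lambda$. Summing (9) and (10), conditionally on $\mathcal F_{t_0}$, proves the inequality. For the bound on the number of moves, take $\omega=\inf f$ and note that $\varphi_\omega$ is bounded on $\mathcal I$. ∎

We record a consequence. For $\omega\in\mathcal Z$, let
$$L(t,\omega)=\sum_{i\ge t}\ell_i\mathbf 1_{\{f_i\ge\omega\}}.$$
Split $\{t,t+1,\dots\}$ into consecutive blocks as in Lemma 3, with parameters $(a_j,n_j)$. Within block $j$ we have $\ell_i\le a_j\xi_i/\lambda$. Also $\varphi_\omega(\omega+\eta)\le C\eta^\kappa$, because $\mathcal Z$ is finite. The terms in $\varphi_\omega$ telescope, so for every $\eta>0$,
$$\mathbb E\big[L(t,\omega)\mathbf 1_{\{f_t\le\omega+\eta\}}\big]\le C\eta^\kappa+C\sum_ja_j\Lambda(a_j,n_j).\tag{11}$$

**Proof of Theorem 1.** For $j\ge0$, let $a_j=2^{-j}\alpha_1$, and let $n_j$ be the size of the block $\{t:a_j/2<\alpha_t\le a_j\}$. Each block is finite, and empty blocks are omitted. We have $\Lambda(a_j,n_j)\le\log(2+1/a_j)+\log(1+n_j)$. For the first term,
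$$\sum_ja_j\log(2+1/a_j)\le C\sum_j(a_j+\sqrt{a_j})\le C(1+\alpha_1).$$
For the second, $\{t:\alpha_t>a_j/2\}$ is an initial segment of the positive integers with at least $n_j$ elements. Hence
$$\sum_ja_j\log(1+n_j)\le\sum_ja_j\sum_{t:\,\alpha_t>a_j/2}\frac1t\le4\sum_t\frac{\alpha_t}t.$$
Now apply (11) with $t=1$, $\omega=\inf f$ and $\eta=f_1-\inf f+1$. ∎

**Proof of Theorem 2.** Constants here may depend on $\alpha_1$. Let $b=\min\{r_0/\sqrt d,1/\alpha_1\}$ and $0<\varepsilon<b$. Define the event $G_t=\{|\theta^t_1|>\varepsilon\alpha_t/t\}$. By (6), iteration $i$ moves into the slab $\{|x_1|\le w\}$ with probability at most $Cw/\alpha_i$. A union bound over $i<t$ gives $\mathbb P(G_t)\ge1-C\varepsilon$.

Consider the directions $s$ with $0<|s_1|<\varepsilon/t$, with $b/2\le|s_i|\le b$ for $i\ge2$, and with $s_i\theta_i^t\le0$ for all $i$. They have probability at least $c\varepsilon/t$. On $G_t$, each of them produces a move of length at least $b\alpha_t/2$. Thus
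$$\mathbb E[\min(\ell_t,1)\mid\mathcal F_t]\ge c\varepsilon\,\frac{\alpha_t}t\,\mathbf 1_{G_t}.$$
By the conditional Borel–Cantelli lemma for bounded nonnegative variables, $Y=\sum_t(\alpha_t/t)\mathbf 1_{G_t}$ is almost surely finite on $\{\sum_t\ell_t<\infty\}$. On the other hand, for every $R>0$,
$$R\ge\mathbb E[Y\mathbf 1_{\{Y\le R\}}]\ge\sum_t\frac{\alpha_t}t\big(\mathbb P(Y\le R)-C\varepsilon\big).$$
Since $\sum_t\alpha_t/t=\infty$, this forces $\mathbb P(Y\le R)\le C\varepsilon$. Hence $\mathbb P(\sum_t\ell_t<\infty)\le C\varepsilon$, and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 3.** Constants here may depend on $\gamma_\pm$. Choose $p_0>0$ with $\gamma_-+p_0\gamma_+<1$. Define the bounded nondecreasing function
$$\chi(z)=\int_{\inf f}^z\rho(u)^{\kappa/d-1}\,du+\#\{\omega\in\mathcal Z:\omega<z\},\qquad z\in\mathcal I .$$
Condition on $\mathcal F_t$, and write $\alpha=\alpha_t$ and $\rho=\rho(f_t)$. If the probability of a move is at most $p_0$, then $\mathbb E[\alpha_{t+1}\mid\mathcal F_t]\le(1-c)\alpha$.

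Suppose instead that it exceeds $p_0$. Then $\alpha\le C$, by (6) and Assumption 2. We claim that
$$\mathbb E[\chi(f_t)-\chi(f_{t+1})\mid\mathcal F_t]\ge c\alpha.\tag{12}$$
Let $\eta=(\varepsilon\alpha)^{d/\kappa}$. By (6) and Lemma 1(b), we can fix the constant $\varepsilon\in(0,1]$ so that a move into $\{0<\rho(f)<2\eta\}$ has probability at most $p_0/2$.

If $\rho<\eta$, then with probability at least $p_0/2$ there is a move with $\rho(f_{t+1})=0$ or $\rho(f_{t+1})\ge2\eta$. In the first case $\chi$ drops by at least $1\ge c\alpha$. In the second it drops by at least $\eta(2\eta)^{\kappa/d-1}\ge\varepsilon\alpha/2$, because $\rho(\cdot)$ is 1-Lipschitz.

If $\rho\ge\eta$, fix $R$ with $\mathbb P(\|s\|>R)\le p_0/2$. By (6), $\operatorname{vol}(B(\theta^t,R\alpha)\cap K(f_t))\ge c\alpha^d$. Apply Lemma 1(a) with $h=\varepsilon\alpha\rho^{1-\kappa/d}/8\le\rho/8$. Its radius is at most $C_0\alpha$. Since $q$ is bounded below on $B(0,R+C_0)$, the event $f_{t+1}\le f_t-h$ has probability at least $c$. On this event $\chi$ drops by at least $h(2\rho)^{\kappa/d-1}\ge c\alpha$. This proves (12).

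We always have $\alpha_{t+1}\le\gamma_+\alpha_t$. So, for a large constant $C$, the nonnegative process $V_t=\alpha_t+C\chi(f_t)$ satisfies $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-c\alpha_t$ in all cases. Summing gives $\mathbb E\sum_t\alpha_t<\infty$. Finally, $\mathbb E\ell_t\le\mathbb E\alpha_t\,\mathbb E\|s\|$. ∎

### A.3 The limit point

By (6), almost surely every iterate different from $\theta^1$ is regular.

**Proof of Theorem 4.** (i) By Theorem 1, $\sum_t\mathbb E[\ell_t\mid\mathcal F_t]<\infty$ almost surely. Consider a convergent trajectory with $0\notin\partial f(\theta^\infty)$. The Clarke derivative at $\theta^\infty$ is negative in some direction of norm $r_0/2$. By the Lipschitz property, there is a ball $U$ around this direction, of radius at most $r_0/4$, such that $f(x+\alpha s)<f(x)$ for all $s\in U$, all $x$ near $\theta^\infty$ and all small $\alpha>0$.

Along this trajectory, $\mathbb E[\ell_t\mid\mathcal F_t]\ge q_0\operatorname{vol}(U)\,r_0\alpha_t/4$ for large $t$. Since $\sum_t\alpha_t=\infty$, such trajectories have probability zero.

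(ii) Constants here may depend on $\alpha$ and $\beta$. Let $t$ be large, let $\theta^t$ be regular, and put $r=r_0\alpha_t/2$ and $\rho=\rho(f_t)$. If $\rho>0$, Lemma 5(a) gives a point of $B(\theta^t,r)$ with value at most $f_t-c_1r\rho$. By the Lipschitz property, $f\le f_t-c_1r\rho/2$ on a ball of radius $cr\rho\le r$ around that point. So (7) gives
$$\mathbb E[f_t-f_{t+1}\mid\mathcal F_t]\ge c\,\alpha_t\,\rho(f_t)^{d+1}\mathbf 1_{\{\theta^t\ne\theta^1\}}.$$

Let $\eta_k=2^{-k(1-\beta)/(d+2)}$. The total decrease of $f$ is bounded. Summing over $2^k\le t<2^{k+1}$, we find a deterministic $t_k$ in this range with
$$\mathbb E\big[\rho(f_{t_k})^{d+1}\mathbf 1_{\{\theta^{t_k}\ne\theta^1\}}\big]\le C\eta_k^{d+2}.$$
A trajectory that never moves satisfies (ii) trivially. For almost every other trajectory, Markov's inequality and the Borel–Cantelli lemma give $\rho(f_{t_k})\le\eta_k$ for large $k$. Hence $f^\infty\in\mathcal Z$, and $f_{t_k}\le f^\infty+\eta_k$ for large $k$.

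Apply (11) with the blocks $[2^jt_k,2^{j+1}t_k)$, $j\ge0$. For each $\omega\in\mathcal Z$,
$$\mathbb E\big[L(t_k,\omega)\mathbf 1_{\{f_{t_k}\le\omega+\eta_k\}}\big]\le C\eta_k^\kappa+Ck2^{-k\beta}.$$
The right side is summable after multiplication by $2^{k\gamma}$. Since $\mathcal Z$ is finite, we get $\sum_{t\ge t_k}\ell_t=L(t_k,f^\infty)=O(2^{-k\gamma})$ almost surely. The remaining length is nonincreasing in time, so (ii) follows. ∎

**Proof of Theorem 5.** Condition (1) gives $a_{k+1}/a_k\to0$ and $\Lambda(a_k,n_k)=O(\log n_k)$. Hence
$$\sum_{j>k}a_j\Lambda(a_j,n_j)=o(a_k).\tag{13}$$
In particular, the expected length is finite by (11). Let $t_k$ be the first iteration after stage $k$. Let $p_k$ be the probability, as a function of $\theta^{t_k}$, that one iteration from this point with step size $a_k$ is a move.

*Step 1: $p_k$ is very small.* Imagine continuing stage $k$ indefinitely, and put $n=n_k+1$. Then $\mathbb Ep_k$ is the probability that its $n$th iteration is a move.

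Conditionally on the successive distinct points visited, the $i$th move occurs at time $H_i=\tau_1+\dots+\tau_i$. The holding times $\tau_l$ are independent and geometric, possibly infinite. Any such variable satisfies $m\,\mathbb P(\tau_l=m)\le1$ for all $m$. Conditioning also on the other holding times gives
$$n\,\mathbb P(H_i=n)=\sum_{l\le i}\mathbb E\big[\tau_l\mathbf 1_{\{H_i=n\}}\big]\le i .$$
Thus one of the first $m$ moves occurs at time $n$ with probability at most $m^2/n$. By Lemma 3, more than $m$ moves occur by time $n$ with probability at most $C(1/a_k+\log n)/m$. Taking $m=\lfloor n^{1/3}\rfloor$ and using (1), we obtain $\mathbb Ep_k=o(a_k^p)$ for every $p$.

*Step 2: $\theta^{t_k}$ is close to the limit.* Put $\eta_k=a_k^{2/\kappa}$. By (11) and (13), for every $\omega\in\mathcal Z$,
$$\mathbb E\big[L(t_k,\omega)\mathbf 1_{\{f_{t_k}\le\omega+\eta_k\}}\big]=o(a_k).$$
A diagonal argument gives a deterministic subsequence of stages along which, almost surely,
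$$p_k=o(a_k^p)\ \text{ for all }p\in\mathbb N,\qquad L(t_k,\omega)\mathbf 1_{\{f_{t_k}\le\omega+\eta_k\}}=o(a_k)\ \text{ for all }\omega\in\mathcal Z.\tag{14}$$
Fix a convergent trajectory satisfying (14) whose iterates other than $\theta^1$ are regular, and let $k$ run through the subsequence.

If the trajectory ever moves, then $\theta^{t_k}$ is regular for large $k$. Lemma 5(a) with $r=r_0a_k$ and (7) give
$$p_k\ge ca_k^{N-d}\rho(f_{t_k})^N.$$
By (14), $\rho(f_{t_k})\le\eta_k$ for large $k$. It follows that $f^\infty\in\mathcal Z$, and that $f_{t_k}\le f^\infty+\eta_k$ for large $k$. The second part of (14) now gives
$$\|\theta^{t_k}-\theta^\infty\|=o(a_k).$$
This also holds, trivially, if the trajectory never moves.

*Step 3: local minimality.* Suppose that $\{f<f^\infty\}$ has positive volume in every ball around $\theta^\infty$. For large $k$, Step 2 gives $B(\theta^\infty,r_0a_k/2)\subset B(\theta^{t_k},r_0a_k)$. By Lemma 5(b) and the strict form of (7),
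$$p_k\ge q_0a_k^{-d}(r_0a_k/2)^{N'}.$$
This contradicts (14). So $f\ge f^\infty$ almost everywhere on an open neighborhood $U$ of $\theta^\infty$.

Under Assumption 4 we have $f(\theta^\infty)=f^\infty$. If some $x\in U$ had $f(x)<f^\infty$, then $f<f^\infty$ would hold on a nonempty open subset of $U$, consisting of interior points of the domain near $x$. That is impossible, so $\theta^\infty$ is a local minimizer. ∎

**Proof of Theorem 6.** We may take $p$ to be an integer. For $\varepsilon\in(0,1)$, let
$$X=\{x\in[-1,1]^d:\ x_1\le0\ \text{ or }\ |x_2|\le\varepsilon x_1^{p+1}\}.$$
Set $f(x)=-x_1+x_2^2$ on $X$ and $f=+\infty$ elsewhere, and let $\theta^1=(-1,0,\dots,0)$. Assumptions 1, 2 and 4 hold. No point of $X$ with $x_1\le0$ is a local minimizer: if $x_2\ne0$ we can decrease $|x_2|$, and otherwise we can increase $x_1$.

Suppose $\theta^t_1\le0$. A trial point $\theta^t\pm\alpha_ts$ can lie in $X\cap\{x_1>0\}$ only if
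$$|\theta^t_2\pm\alpha_ts_2|\le\varepsilon|\alpha_ts_1|^{p+1}.$$
Given the other coordinates of $s$, this confines $s_2$ to an interval of length $2\varepsilon\alpha_t^p|s_1|^{p+1}$. By Assumption 3, the probability is at most $C_p\varepsilon\alpha_t^p$. Choose $\varepsilon$ so that these bounds sum to at most $1/2$. With probability at least $1/2$, all iterates and all their limit points then lie in the closed set $X\cap\{x_1\le0\}$. ∎

**The example in Remark 2.** Let $d=1$, $s_t=\pm1$, $f(x)=x^2$ and $\alpha_t=1/t$. Take $\theta^1$ irrational, so that no iterate is zero. Put $e_t=|\theta^t|-\alpha_t/2$ and $h_t=(\alpha_t-\alpha_{t+1})/2$. Iteration $t$ is a move exactly when $e_t>0$, and there are infinitely many moves.

If all late iterations are moves, the length is infinite. Otherwise, take a late iteration that is not a move. From the next iteration on we have $e_t\le h_{t-1}$, by induction: a non-move gives $e_{t+1}=e_t+h_t$, and a move with $0<e_t\le h_{t-1}$ gives $e_{t+1}=h_t-e_t$. Since $h_t+h_{t+1}>h_{t-1}$ for large $t$, each later move is followed by another within two iterations. The length is again infinite, although $\sum_t\alpha_t/t<\infty$. ∎
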